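# Sharp Sample Exponents of Attention-Indexed Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The scores of an attention matrix of extensive rank are asymptotically Gaussian, and the theory of attention-indexed models rests on this limit. For links with a higher information exponent $k$, the limiting dynamics stays uninformative, and the number of samples needed for learning has remained open. We determine its exponent for every $k$ when the label depends on one score. The answer depends on the spectrum of the teacher. Without skewness it is $d^{(k+2)/2}$. With skewness it is $d^{(k+4)/3}$, or $d^{(2k+9)/6}$ if $3$ divides $k$. For every $k\ge3$, these rates are polynomially smaller than the $d^k$ samples required in the equivalent Gaussian model. First, we prove that online stochastic gradient descent (SGD) on a correlation loss attains them. On a polynomially long timescale, direct, tied and untied attention all reduce to one explicit scalar ODE driven by non-Gaussian cumulants. Second, we prove a matching lower bound for noisy labels with generative exponent $k$, against all estimators whose degree is at most a small power of $d$.

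## 1 Introduction

Attention-indexed models [1, 2] describe learning from scores $x^\top Sx/\sqrt d$ whose matrix $S$ has rank proportional to $d$. These scores become Gaussian as $d\to\infty$. Xu, Sagitova, Zdeborová and Krzakala [1] used this limit to decide when online SGD finds a teacher matrix from $\Theta(d^2\log d)$ samples. For links with a higher information exponent, their limiting dynamics can stall while their simulations eventually learn. They left the longer timescale open. This raises two questions. How many samples does SGD need once the Gaussian limit stalls? Can another efficient method use fewer?

The theory of single-index models suggests an answer. Replacing $xx^\top-I$ by a Gaussian matrix with the same covariance gives a single-index model in dimension $D\asymp d^2$. There, online SGD needs about $D^{k-1}=d^{2k-2}$ samples at information exponent $k$ [3]. The threshold for low-degree methods is $D^{k/2}=d^k$ at generative exponent $k$ [4]. Existing guarantees for functions of high-rank quadratic features [5–8] also use Gaussian approximation, and they need a nonzero Hermite coefficient of low order. To our knowledge, no sharp exponent was known for any $k\ge3$.

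In this work, we show that the Gaussian answer is wrong for every $k\ge3$. A high exponent is an exact cancellation under the Gaussian law. The third and fourth cumulants of a score, of order at most $d^{-1/2}$ and $d^{-1}$, break this cancellation. They carry the overlap to $d^{-1/6}$ or $d^{-1/4}$, far above the value $d^{-1}$ of a random guess. Crossing this intermediate scale is the bottleneck, both for SGD and for low-degree estimators. The resulting exponents of $d$ are as follows.

| $k$ | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|
| Gaussian model, SGD [3] | 2 | 4 | 6 | 8 | 10 | 12 |
| Gaussian model, low degree [4] | 2 | 3 | 4 | 5 | 6 | 7 |
| Unskewed attention, both | 2 | 5/2 | 3 | 7/2 | 4 | 9/2 |
| Skewed attention, both | 2 | 5/2 | 8/3 | 3 | 7/2 | 11/3 |

The closest method is that of Bruna [9], who applies Edgeworth expansions to SGD on a correlation loss in a multiscale model with exponent one. There, the expansion shows that the rate of the linear model persists. Here, the corrections are the signal and change the rate. For ordinary single-index models, it is also known that a random shift of the inputs lowers the exponent [10], and that the norm of the input carries useful information [11].

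We make three contributions.

- **Dynamics on the long timescale.** For all three parameterizations, the rescaled overlap converges to the solution of an explicit polynomial ODE (Theorems 1 and 2).
- **Recovery by SGD.** We determine the weak-recovery time up to a logarithm and attain the exponents above (Theorem 3).
- **A matching lower bound.** Low-degree estimators fail below the same exponents (Theorem 4). The gap between SGD and low-degree methods in the Gaussian model therefore disappears.

Section 2 introduces the model and expands its population gradient. Section 3 studies online SGD, and Section 4 gives the lower bound. All proofs are in the appendices.

## 2 Attention-indexed models beyond the Gaussian limit

Write $\tau=\frac1d\operatorname{Tr}$ and $\|A\|_2^2=\tau(A^*A)$, and let $\|A\|$ be the operator norm. For $x\sim\mathcal N(0,I_d)$ and symmetric $S$, set
$$h=\sqrt{2/d},\qquad \Xi=\frac{xx^\top-I}{h},\qquad G_S=\tau(S\Xi)=\frac{x^\top Sx-\operatorname{Tr}S}{\sqrt{2d}}.$$
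The label is drawn from $P(\cdot\mid G_T)$, where $T$ is the teacher and the channel $P$ does not depend on $d$. For a function $F$, write $F_j=\mathbb E[F(Z)\mathrm{He}_j(Z)]$ with $Z\sim\mathcal N(0,1)$.

**Assumption 1.**

1. $T$ is symmetric, $\|T\|\le C_0$, $\tau(T^2)=1$ and $|\tau(T)|\le C_0d^{-1/2}$. Moreover, $\tau(T^3)\to\tau_3$ and $\tau(T^4)\to\tau_4$.
2. The teacher is either *unskewed*, $\tau(T^3)=o(d^{-1/4})$, or *skewed*, $\tau_3\ne0$.

**Remark.** The trace condition is the scaling used for untied teachers in [1]. If $\tau(T)$ were of order one, the identity would already be a warm start. After normalization, the symmetric part of $UV^\top$ with independent Gaussian factors is unskewed, and the traceless part of a Wishart matrix is skewed. A score $x_1^\top Ax_2$ between two independent tokens is covered by concatenating them. Its matrix $\left(\begin{smallmatrix}0&A\\A^\top&0\end{smallmatrix}\right)$ is always unskewed.

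**Assumption 2.** Every absolute moment of $P(\cdot\mid z)$ grows at most polynomially in $z$. The link $F(z)=\mathbb E[y\mid G_T=z]$ has information exponent $k\ge2$, that is, $F_1=\dots=F_{k-1}=0\ne F_k$.

In Sections 2 and 3 the label is centered, so that $\mathbb Ey=0$. This can be done exactly by subtracting the label of an independent sample. It does not change $F_j$ for $j\ge1$.

We define an overlap scale $\rho$, a timescale $t_*$ and a sample scale $n_*=d^2t_*^2$.

| Regime | $\rho$ | $t_*$ | Order of $n_*$ |
|---|---|---|---|
| (U) unskewed | $h^{1/2}$ | $h^{-(k-2)/2}$ | $d^{(k+2)/2}$ |
| (S1) skewed, $3\nmid k$ | $h^{1/3}$ | $h^{-(k-2)/3}$ | $d^{(k+4)/3}$ |
| (S0) skewed, $3\mid k$ | $h^{1/2}$ | $h^{-(2k-3)/6}$ | $d^{(2k+9)/6}$ |

In every regime,
$$h\le\rho^2,\qquad t_*\ge1,\qquad \rho^k\le\rho^2/t_*.\tag{1}$$

The student uses the correlation loss $-y\sigma(G_S)$, where $\sigma$ is a polynomial of degree $p\ge2$. Note that $\sigma_j=\mathbb E\sigma^{(j)}(Z)$. The negative population gradient, for the inner product $\tau(AB)$, is
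$$\bar g(S)=\mathbb E[y\sigma'(G_S)\Xi].$$
Fix a real number $\beta$, which will be the normalized trace of the initial student. With $c_a=(\tau_3/3)^a/a!$, define
$$Q(u)=\begin{cases}\displaystyle F_k\sum_{4a+2b+i=k-1}\frac{(\tau_4/4)^a}{a!}\,\frac{\beta^b}{b!}\,\frac{u^i}{i!}\,\sigma_{1+b+i}&\text{(U)},\\[3mm]\displaystyle F_k\sum_{3a+i=k-1}c_a\,\frac{u^i}{i!}\,\sigma_{1+i}&\text{(S1)},\\[3mm] F_k\,c_{k/3-1}\left(\tfrac12\sigma_3u^2+\beta\sigma_2\right)+F_{k+1}\,c_{k/3}\,\sigma_1&\text{(S0)}.\end{cases}\tag{2}$$
The sums run over nonnegative integers. The next theorem shows that the small gradient left by the Gaussian cancellation points along the teacher.

**Theorem 1.** *Under Assumptions 1 and 2, let $\|S\|\le C_1$ and $u=\tau(ST)/\rho$. There is a polynomial $Q_S$ of degree at most $p-1$ such that*
$$\Big\|\bar g(S)-\frac{\rho}{t_*}Q_S(u)\,T\Big\|\le C\frac{\rho^2}{t_*}(1+|u|)^{p-1}.\tag{3}$$
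*The coefficients of $Q_S-Q$ are bounded by $C\big(|\tau(S^2)-1|+|\tau(ST^2)-\beta|\big)+o(1)$, uniformly in $S$. If $|u|\le1$, then for every symmetric $H$,*
$$\Big\|D\bar g(S)[H]-\frac1{t_*}Q_S'(u)\,\tau(HT)\,T\Big\|_2\le C\frac{\rho}{t_*}\|H\|_2.\tag{4}$$

In (U) and (S1), the Gaussian approximation keeps only the term $u^{k-1}$ of (2). The lower powers are what allow the student to start learning. The proof is in Appendix B.

## 3 Online SGD on the long timescale

### 3.1 Rescaled dynamics

At step $n$, a fresh sample gives $g_n=y_n\sigma'(G_{S_n})\Xi_n$. We consider the three parameterizations of [1], with centered scores and no weight decay.

- **Direct:** $S\leftarrow S+\eta g$.
- **Tied:** $S=WW^\top$ and $W\leftarrow W+\eta gW$.
- **Untied:** $S=\frac12(UV^\top+VU^\top)$ and $(U,V)\leftarrow(U+\eta gV,\,V+\eta gU)$.

Each is plain SGD with Euclidean learning rate of order $d\eta$. Both factorizations have the form $S=WJW^\top$, $W\leftarrow W+\eta gWJ$. In the tied case $J=I$. In the untied case $W=(U,V)/\sqrt2$, and $J$ exchanges the two blocks.

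**Assumption 3.**

1. In the direct case, $S_0=\beta I+\sqrt{1-\beta^2}\,Z_0$. Here $0\le\beta<1$ and $Z_0$ is a GOE matrix with $\tau(Z_0^2)\to1$. We set $v=1$.
2. In the factorized cases, $W_0$ has $O(d)$ columns and i.i.d. rows $\mathcal N(0,\Omega/d)$, with $C_0^{-1}I\preceq\Omega\preceq C_0I$. Moreover, $\tau(S_0^2)\to1$, $\operatorname{Tr}(\Omega J)/d\to\beta$ and $2\operatorname{Tr}\Omega/d\to v>0$.
3. The step size satisfies $d^{-\iota}\le\eta\le d^{-2-\epsilon}/t_*$ for fixed $\iota,\epsilon>0$.

Let $m_n=\tau(S_nT)$ be the overlap, and let $\delta=\eta/t_*$.

**Theorem 2.** *Under Assumptions 1–3, suppose that the solution of*
$$\dot u=v\,Q(u),\qquad u(0)=0\tag{5}$$
*exists on $[0,t_0]$. Then $\max_{n\le t_0/\delta}|m_n/\rho-u(n\delta)|\to0$ in probability.*

On this timescale, the parameterization enters through only two numbers: the speed $v$ and the initial trace $\beta$.

### 3.2 Weak recovery and its sample complexity

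We say that $Q$ *escapes* if it has degree $p-1$ and one of the following holds.

- **(a)** $Q(0)\ne0$, and $Q$ has no zero with the same sign as $Q(0)$.
- **(b)** The only real zero of $Q$ is $0$, and $Q'(0)>0$.

Define $N_{\rm wr}(c)=\inf\{n:|m_n|\ge c\}$.

**Theorem 3.** *Under Assumptions 1–3, suppose that $Q$ escapes. There are constants $c,C>0$ such that, with probability tending to one,*
$$\frac{t_*}{C\eta}\le N_{\rm wr}(c)\le\frac{Ct_*\log d}{\eta},\qquad \|S_{N_{\rm wr}(c)}\|\le C.$$
*In particular, the step $\eta=d^{-2-\epsilon}/t_*$ gives weak recovery from $O(n_*d^\epsilon\log d)$ samples.*

Theorems 2 and 3 are proven in Appendix C. In case (b), the solution of (5) rests at an unstable point. To show that SGD leaves it, we adapt the coupling idea of Jin et al. [12].

**Example (an escaping student for every link).** Let $\beta>0$, which is automatic for tied attention. Replacing $(T,F(z))$ by $(-T,F(-z))$ does not change the data, so we may assume $\tau_3\ge0$. Choose the sign of the labels so that $F_k>0$.

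- In (U), take the truncated exponential $\sigma(z)=\sum_{j\le k}z^j/j!$, for which $\sigma_1,\dots,\sigma_k>0$. Then $Q$ is a positive combination of all the powers $u^{k-1},u^{k-3},\dots$. So (a) holds for odd $k$ and (b) holds for even $k$.
- In (S1) with $k\equiv1\pmod 3$, the same $\sigma$ gives (a).
- In (S1) with $k\equiv2\pmod3$, the choice $\sigma(z)=z^2$ gives (b).
- In (S0), the choice $\sigma=\mathrm{He}_3+\mathrm{He}_2$ makes $Q$ a positive multiple of $3u^2+2\beta$. This gives (a).

**Remark.** Formula (2) reveals an implicit bias of tied attention beyond the one found in [1]. The score of a student with trace $\beta$ contains $\beta(|x|^2-d)/\sqrt{2d}$, and $|x|$ modulates the variance of the teacher's score. This helps even when the teacher is traceless. Independent untied factors have $\beta=0$. In (U), they still escape with the truncated exponential if $k\equiv1,2\pmod4$. If $k\equiv0,3\pmod4$, then $Q(0)=Q'(0)=0$ for every $\sigma$, and the overlap stays $o(\rho)$ for any fixed multiple of $t_*/\eta$ steps.

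## 4 Low-degree estimation

A general algorithm may transform the labels. The relevant quantity is then the generative exponent of [4].

**Assumption 4.** The channel is $P(dy\mid z)=f_y(z)\,\nu(dy)$, where $\nu$ is a probability measure and $C_0^{-1}\le f_y(z)\le C_0$. Its generative exponent is $k\ge2$. That is, $\psi_j(y)=\mathbb E[f_y(Z)\mathrm{He}_j(Z)]$ vanishes $\nu$-almost everywhere for $1\le j<k$, but not for $j=k$.

For example, take labels $y=\pm1$ with conditional mean $F(z)$, where $\sup|F|<1$ and $F$ has information exponent $k$.

Let $T=OT_0O^\top$, where $T_0$ satisfies Assumption 1 and $O$ is uniform on $SO(d)$. The estimator knows $T_0$ and the channel. We say that a square-integrable matrix estimator $\widehat T$ has *degree at most $\Delta$* if its entries are polynomials of degree at most $\Delta$ in $x_1,\dots,x_n$. Their coefficients may be arbitrary functions of all the labels.

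**Theorem 4.** *Under Assumptions 1 and 4, there are $c,C>0$ such that the following holds for large $d$. If $2\le\Delta\le d^{1/25}$ and $n\le c\,n_*\Delta^{-8k}$, then every estimator of degree at most $\Delta$ satisfies*
$$\big|\mathbb E\,\tau(\widehat TT)\big|\le C\rho\,\big(\mathbb E\|\widehat T\|_2^2\big)^{1/2}.$$

Below $n_*$, low-degree estimators thus cannot pass the scale $\rho$ that is the bottleneck of SGD. The theorem bounds estimation directly and assumes no conjecture. Its proof, in Appendix D, also applies to the two-token score $x_1^\top Ax_2$ with independent uniform left and right singular vectors.

**Corollary 1 (sharp exponents).** *Under Assumptions 1 and 4, fix $\epsilon>0$.*

1. *With $n_*d^{\epsilon}$ samples, tied online SGD followed by one averaged gradient evaluation returns $\widehat T$ with $\min_\pm\|\widehat T\pm T\|_2\to0$ in probability.*
2. *With $n_*d^{-\epsilon}$ samples, every estimator of degree at most $d^{\min(\epsilon/(9k),\,1/25)}$ has normalized correlation $O(\rho)=o(1)$ with $T$.*

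## 5 Conclusion and future work

Gaussian equivalence gives the limiting loss of attention-indexed models, but not their sample complexity. The sample exponent is set by the link together with the skewness of the teacher's spectrum, and online SGD attains it.

Our results have three limitations. First, the upper bound uses a correlation loss and a polynomial activation. The squared loss in the simulations of [1] adds a label-independent drift that can exceed the signal, an obstacle also noted in [9]. Second, the lower bound requires noisy labels. Like all low-degree bounds, it is evidence of hardness and does not exclude every polynomial-time algorithm. Third, our labels depend on a single score. Finding the exponents for several interacting scores, as in a full softmax layer, is the natural next problem.

## A Notation

The dimension $d$ is always large. Constants $c,C>0$ may change from line to line and never depend on $d$, $n$ or $\Delta$. We write $\|H\|_1=\tau(|H|)$ and $\{A,B\}=AB+BA$. Joint cumulants are denoted by $\kappa$, and $[s^a]$ extracts a coefficient. For a function on $\mathbb R$, let $\|F\|_*=\int|F(z)|e^{-|z|}dz$. In Appendix C, $\mathbb E_n$ is the conditional expectation given the past before step $n$.

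## B Theory in Section 2

### B.1 A Laplace representation

Let $\mathcal C$ be the union of the two lines $\operatorname{Re}s=\pm1$. Define
$$M(s)=\mathbb Ee^{sG_T},\qquad \mathbb E_s[\,\cdot\,]=\mathbb E[\,\cdot\,e^{sG_T}]/M(s),\qquad\Sigma_s=(I-hsT)^{-1}.$$
For real $s\in[-1,1]$, $\mathbb E_s$ is the expectation under $x\sim\mathcal N(0,\Sigma_s)$. The resulting formulas for polynomials in $x$ extend to $\mathcal C$ by analyticity. On $\mathcal C$ we have $\|\Sigma_s\|\le2$.

**Lemma 1.**

*(i) For $0\le j\le cd$, $\ \int_{\mathcal C}|s|^j|M(s)|\,|ds|\le(C(j+1))^{j+1}$.*

*(ii) If $F$ has polynomial growth, there is a complex density $\mu_F$ on $\mathcal C$, bounded by $\|F\|_*$, such that for every polynomial $R(x)$,*
$$\mathbb E[F(G_T)R]=\int_{\mathcal C}M(s)\,\mathbb E_s[R]\,\mu_F(ds).$$
*Moreover, $F_j=\int_{\mathcal C}s^je^{s^2/2}\mu_F(ds)$.*

*Proof.* (i) Let $\vartheta_l$ be the eigenvalues of $T$, so that $M(s)=\prod_l(1-hs\vartheta_l)^{-1/2}e^{-hs\vartheta_l/2}$. With $N=d/(4C_0^2)$, concavity of the logarithm gives
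$$|M(\pm1+\mathrm it)|\le C\prod_l(1+t^2\vartheta_l^2/d)^{-1/4}\le C\big(1+t^2/(4N)\big)^{-N}.$$
The right side decreases in $N$, so we may replace $N$ by $N'=j+1$. Since $|s|^2\le4N'(1+t^2/(4N'))$, the integral is at most $C(4N')^{(j+1)/2}$.

(ii) The functions $F_\pm(z)=F(z)e^{\mp z}\mathbf 1_{\pm z>0}$ are integrable. The signed measure $\mathbb E[Re^{\pm G_T};\,G_T\in dz]$ has Fourier transform $M(s)\mathbb E_s[R]$ at $s=\pm1+\mathrm it$. This transform is integrable by (i). Fourier inversion and Fubini's theorem give the formula, with
$$\mu_F(ds)=\frac{dt}{2\pi}\int F_\pm(z)e^{-\mathrm itz}dz.$$
The same argument applies to $Z$, for which $\mathbb E[e^{sZ}\mathrm{He}_j(Z)]=s^je^{s^2/2}$. ∎

### B.2 Edgeworth expansion

Define
$$\lambda_j=\int_{\mathcal C}s^jM(s)\,\mu_F(ds),\qquad \ell_j=t_*\rho^{j-2}\lambda_j.$$

**Lemma 2.** *Suppose that $F_1=\dots=F_{k-1}=0$ and $\|F\|_*\le C$. For each fixed $j\ge1$, uniformly in $F$, we have $\lambda_j=F_j+O(h)$ and $\ell_j=O(1)$. Up to $o(1)$, the only nonzero $\ell_j$ with $j\ge1$ are:*

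- *in (U), $\ell_{k-4a}=F_k(\tau_4/4)^a/a!$;*
- *in (S1), $\ell_{k-3a}=F_kc_a$;*
- *in (S0), $\ell_3=F_kc_{k/3-1}$ and $\ell_1=F_{k+1}c_{k/3}$.*

*Proof.* For $s\in\mathcal C$ with $|s|\le d^{1/10}$,
$$e^{-s^2/2}M(s)=\exp\Big(\sum_{i\ge3}h^{i-2}\tau(T^i)\frac{s^i}{i}\Big)=\sum_{l\ge0}h^lE_l(s).\tag{6}$$
Here $E_l$ is a polynomial with bounded coefficients, degree at most $3l$, and the parity of $l$.

Regard $h$ as a complex variable, with the traces fixed. The exponential is bounded on $|h|\le c|s|^{-3}$. By Cauchy's estimate, the terms with $l\ge k$ sum to $O(h^k|s|^{3k})$. By Lemma 1(i), the region $|s|>d^{1/10}$ contributes less than any power of $h$ to $\lambda_j$. Hence
$$\lambda_j=\sum_{l<k}h^l\sum_a\big([s^a]E_l\big)F_{j+a}+O(h^k).\tag{7}$$
This gives $\lambda_j=F_j+O(h)$. By (1), it also gives $\ell_j=O(\rho)$ for $j>k$.

Now let $1\le j\le k$. Only the terms with $a\ge k-j$ survive in (7). Put $(r,w)=(4,h^{1/2})$ for an unskewed teacher and $(r,w)=(3,h^{1/3})$ for a skewed one. The coefficient of $s^i$ in the exponent of (6) is $O(w^i)$, and it is $o(w^i)$ unless $i=r$. Therefore
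$$w^{j-k}\lambda_j=F_k\,[s^{k-j}]e^{\tau_rs^r/r}+o(1).$$
In (U) and (S1), the left side equals $\ell_j$.

In (S0), $\ell_j=h^{(j-3)/6}w^{j-k}\lambda_j$, which settles $j\ge3$. For $j=1,2$, the terms of (7) with $l<k/3$ vanish, because $j+3l<k$. Thus $\lambda_j=O(h^{k/3})$ and $\ell_2=O(h^{1/2})$. Finally, $\ell_1=h^{-k/3}\lambda_1$. By parity, only the coefficient $[s^k]E_{k/3}\to c_{k/3}$ contributes to its limit. ∎

### B.3 Proof of Theorem 1

**Step 1: Tilted cumulants.** The cumulants of Gaussian quadratic forms under $\mathbb E_s$ are
$$\kappa(G_H)=s\,\tau(HT\Sigma_s),\qquad\kappa(G_{H_1},\dots,G_{H_j})=h^{j-2}\sum_\pi\tau(H_1\Sigma_sH_{\pi(2)}\Sigma_s\cdots H_{\pi(j)}\Sigma_s).\tag{8}$$
Here $j\ge2$, and $\pi$ runs over the permutations of $\{2,\dots,j\}$.

Let $R=\sigma'(G_S)G_H$, so that $\tau(H\bar g(S))=\mathbb E[yR]$. Expand $\mathbb E_s[R]$ in cumulants, and replace each $\Sigma_s$ by $\sum_{a<k}(hsT)^a$. This produces a polynomial $\widehat R(s)$ of bounded degree. The error on $\mathcal C$ is $O(h^k|s|^C\|H\|_1)$.

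Let $\Lambda$ be the linear functional on polynomials in $\zeta$ with $\Lambda[\zeta^j]=\ell_j$. Centering gives $\ell_0=0$, so all the $\ell_j$ are bounded. By Lemma 1,
$$\mathbb E[yR]=\frac{\rho^2}{t_*}\Lambda\big[\widehat R(\zeta/\rho)\big]+O(h^k\|H\|_1).\tag{9}$$
By (1), $h^k\le\rho^2/t_*$.

**Step 2: The gradient.** In this step, $O(\cdot)$ bounds the coefficients of polynomials in $\zeta=\rho s$. Since $h/\rho\le\rho$, the truncated $\Sigma_s$ is $I+O(\rho)$. Put $b=h\rho^{-2}\tau(ST^2)$. Then (8) gives
$$\kappa(G_S)=u\zeta+b\zeta^2+O(\rho),\qquad\kappa(G_H)=\rho^{-1}\zeta\,\tau(HT)+O(\|H\|_1).$$
The higher cumulants of $G_S$ equal their values at $s=0$, up to $O(\rho)$. Each cumulant containing $G_H$ and at least one $G_S$ is $O(\|H\|_1)$. The leading terms therefore come from partitions in which $G_H$ is a singleton:
$$\widehat R(\zeta/\rho)=\rho^{-1}\zeta\,\tau(HT)\,\mathbb E\sigma'(G_S+u\zeta+b\zeta^2)+O\big((1+|u|)^{p-1}\|H\|_1\big).$$
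Define $Q_S(u)=\Lambda[\zeta\,\mathbb E\sigma'(G_S+u\zeta+b\zeta^2)]$. Equation (9) and the duality between $\|\cdot\|_1$ and $\|\cdot\|$ give (3).

By (8) at $s=0$, $\mathbb E\sigma^{(i)}(G_S)=\sigma_i+O(|\tau(S^2)-1|+h)$. Also, $b=\tau(ST^2)$ in (U) and (S0), while $b=O(\rho)$ in (S1). Inserting Lemma 2 gives the comparison with (2).

**Step 3: The Hessian.** Repeat the argument with $R=\sigma''(G_S)G_HG_{H'}$. Every cumulant containing both $H$ and $H'$ is $O(\|H\|_2\|H'\|_2)$. The leading terms have both as singletons. For $|u|\le1$,
$$\widehat R(\zeta/\rho)=\rho^{-2}\zeta^2\tau(HT)\tau(H'T)\,\mathbb E\sigma''(G_S+u\zeta+b\zeta^2)+O(\rho^{-1}\|H\|_2\|H'\|_2).$$
Equation (9) holds with error $O(h^k\|H\|_2\|H'\|_2)$, and (4) follows. ∎

## C Theory in Section 3

### C.1 Uniform control of the trajectory

In the factorized cases, put $K=WW^\top$ and $\chi=1$. In the direct case, put $K=I/2$ and $\chi=0$. Since $J^2=I$, the pair $Y=(S,K)$ obeys the closed recursion
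$$S^+=S+\eta\{g,K\}+\chi\eta^2gSg,\qquad K^+=K+\chi\eta\{g,S\}+\chi\eta^2gKg.\tag{10}$$
Norms of pairs are the Euclidean combinations of the norms of their components.

With probability tending to one, $\|Y_0\|\le C$. For deterministic $B$ of bounded norm, $\tau(S_0B)$ and $2\tau(K_0B)$ have means $(\beta+o(1))\tau(B)$ and $(v+o(1))\tau(B)$. Their variances are $O(d^{-2})$. We may therefore condition on an initialization with $\|Y_0\|\le C$ and
$$m_0=o(\rho),\qquad\tau(S_0^2)\to1,\qquad\tau(S_0T^2)\to\beta,\qquad2\tau(K_0T^2)\to v.\tag{11}$$

For a deterministic symmetric $H$ and vector $w$, the following hold in every fixed $L^q$:
$$G_H=O(\|H\|_2),\qquad|\Xi w|=O(d|w|),\qquad\|\Xi H\|_2=O(d\|H\|_2),\qquad\|\Xi\|_F=O(d^{3/2}).\tag{12}$$
The first follows from (8). The second follows from $h|\Xi w|\le|x||x^\top w|+|w|$, and it implies the other two column by column.

Set $u_n=m_n/\rho$ and $r_n=\max_{i\le n}\|Y_i-Y_0\|$. Let $\bar n=\lceil\delta^{-1}\log^2d\rceil$ and $\theta=\bar n\wedge\inf\{n:r_n>1\}$. By Assumption 3, $\bar n$ is polynomial in $d$ and
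$$\bar n\,\eta^2d^2\le d^{-\epsilon/2}.\tag{13}$$

**Lemma 3.** *With probability tending to one, uniformly in $n\le\theta$, we have $\|Y_n\|\le C$ and*
$$u_n=\delta\sum_{i<n}V_i+o(1),\qquad|V_i-vQ(u_i)|\le C(r_i+o(1))(1+|u_i|)^{p-1},\tag{14}$$
$$r_n\le C\rho\,\delta\sum_{i<n}(1+|u_i|)^{p-1}+o(1).\tag{15}$$

*Proof.* All sums are stopped at $\theta$. Write $g=a\Xi$ with $a=y\sigma'(G_S)$. Before $\theta$, all conditional moments of $a$ are bounded.

**Step 1: Drift.** Put $V_i=2(t_*/\rho)\,\tau(TK_i\bar g(S_i))$. Theorem 1 and (11) give the bound on $V_i$ in (14). They also give $\eta\|\bar g(S_i)\|\le C\rho\delta(1+|u_i|)^{p-1}$. It remains to show that the other terms of (10) contribute $o(1)$ to $Y_n$ and $o(\rho)$ to $m_n$.

**Step 2: Matrix noise.** We use the Burkholder inequality of [16]. For symmetric martingale differences $X_{i+1}$ and $q\ge2$,
$$\mathbb E\operatorname{Tr}\Big|\sum_iX_{i+1}\Big|^q\le C_q\,\mathbb E\operatorname{Tr}\Big(\sum_i\mathbb E_iX_{i+1}^2\Big)^{q/2}+C_q\sum_i\mathbb E\operatorname{Tr}|X_{i+1}|^q.$$
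Take $X_{i+1}=\eta\{g_i-\bar g(S_i),K_i\}$, or the same with $S_i$ in place of $K_i$. By (12), $\|\mathbb E_iX_{i+1}^2\|\le C\eta^2d^2$, and $\|X_{i+1}\|=O(d^{-1/2})$ in $L^q$. The right side is thus $O(d^{1-q\epsilon/4}+\bar nd^{1-q/2})$, which vanishes for large fixed $q$. Doob's inequality controls all partial sums. A union bound likewise gives $\max_{i<\theta}\eta\|g_i\|=o(1)$, so $\|Y_\theta\|\le C$.

**Step 3: Quadratic terms.** Both $gSg$ and $gKg$ lie between $-Cg^2$ and $Cg^2$. It suffices to bound $\eta^2\|\sum_{i<\theta}g_i^2\|$. The conditional means contribute $O(\bar n\eta^2d^2)$. The martingale part has Frobenius norm $O(\sqrt{\bar n}\,\eta^2d^3)$ in $L^2$. Both vanish by (13).

**Step 4: The overlap.** The first-order increment of $m_n$ is $\eta aG_{\{T,K\}}$, whose variance is $O(\eta^2)$. By Doob's inequality, its martingale part is uniformly $O_{\mathbb P}(\sqrt{\bar n}\,\eta)=o(1/d)$. The quadratic increment is
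$$\eta^2\tau(TgSg)=\tfrac12\eta^2a^2\big[(x^\top Tx)(x^\top Sx)-2x^\top TSx+\operatorname{Tr}(TS)\big].$$
Since $\operatorname{Tr}T=O(\sqrt d)$, this is $O(\eta^2d^{3/2})$ in $L^1$. Its total contribution is $o(d^{-1/2})=o(\rho)$. ∎

### C.2 Proof of Theorem 2

Stop when $|u_n|$ first exceeds $1+\max_{t\le t_0}|u(t)|$. Up to and including that time, (15) gives $r_n=o(1)$. Then (14) is the Euler scheme for (5), with a uniform $o(1)$ error. Grönwall's inequality proves the convergence and shows that the stopping does not occur. ∎

### C.3 Escape from the unstable point

**Lemma 4.** *In case (b), there are $u_0,C_1>0$ such that, with probability tending to one, $|u_n|\ge u_0$ for some $n\le C_1\delta^{-1}\log d$.*

*Proof.* Choose $u_0,r_0\in(0,1)$ small. By Theorem 1 and (11), both $Q_S'(u)$ and $2\tau(KT^2)$ lie in $[c,C]$ on the convex set
$$\mathcal R=\{Y:\ |u|<u_0,\ \|Y-Y_0\|\le r_0\}.$$

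**Step 1: Coupled runs.** Fix an integer $N$. For $j=1,\dots,N$, start a run from $S_0+jd^{-2}T$ in the direct case, or from $W_0+jd^{-2}TW_0J$ in the factorized cases. All runs use the same samples.

In whitened Gaussian coordinates, the first perturbation is a shift of length $O(1/d)$. The second is a linear map within Hilbert–Schmidt distance $O(1/d)$ of the identity. In both cases the Kullback–Leibler divergence is $O(d^{-2})$. So the unconditional law of each run is within $o(1)$, in total variation, of the law of the original run.

Take two runs $Y,Y'$ with indices $j>j'$. Put
$$D_n=Y_n-Y_n',\qquad e_n=\tau\big((S_n-S_n')T\big),\qquad B_n=\big(\{T,K_n\},\,\chi\{T,S_n\}\big).$$
Then $D_0=(j-j')d^{-2}B_0+O(d^{-4})$. Hence $e_0\ge cd^{-2}$ and $\|D_0\|_2\le Ce_0$. Let $\theta_1$ be the first time at which one of the two runs leaves $\mathcal R$.

**Step 2: Linearization.** For $n<\theta_1$, we claim that
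$$D_{n+1}=D_n+\delta\phi_ne_nB_n+\delta R_n+\xi_{n+1}.\tag{16}$$
Here $\phi_n\in[c,C]$ and $R_n$ are determined by the past, $\mathbb E_n\xi_{n+1}=0$, and
$$\|R_n\|_2\le C(\rho+d^{-\epsilon})\|D_n\|_2,\qquad\mathbb E_n\|\xi_{n+1}\|_2^2\le C\eta^2d^2\|D_n\|_2^2.$$

For the mean of the first-order terms, write
$$\{\bar g(S),K\}-\{\bar g(S'),K'\}=\{\bar g(S)-\bar g(S'),K\}+\{\bar g(S'),K-K'\}.$$
Integrate (4) along the segment from $S'$ to $S$, and use $\|\bar g(S')\|\le C\rho/t_*$. For their variance, use (12) and the bound $a-a'=O(\|D\|_2)$ in every $L^q$.

For the quadratic terms, write
$$gSg-g'S'g'=(a^2-a'^2)\,\Xi S\Xi+a'^2\,\Xi(S-S')\Xi.$$
We have $|\tau(H\Xi H'\Xi)|\le\|\Xi H\|_2\|\Xi H'\|_2$. By duality, the mean of this difference has $\|\cdot\|_2$-norm $O(d^2\|D\|_2)$. The norm of the difference itself is $O(d^{5/2}\|D\|_2)$ in $L^2$. Since $\eta^2d^2\le\delta d^{-\epsilon}$ and $\eta^2d^{5/2}\le\eta d$, the claim follows for the $S$ component. The $K$ component is identical.

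**Step 3: Separation.** Define
$$\pi_n=e_0\prod_{i<n}\big(1+2\delta\phi_i\tau(K_iT^2)\big).$$
Then $\pi_n\ge e_0(1+c\delta)^n$ and $\delta\sum_{i<n}\pi_i\le C\pi_n$. For a constant $A$, let $\theta_2$ be the first time with $\|D_n\|_2>A\pi_n$. We work up to $\theta_1\wedge\theta_2\wedge\bar n$.

By (13) and Doob's inequality, the martingale $\sum_{i<n}\xi_{i+1}/\pi_{i+1}$ is uniformly $o(1)$ with probability tending to one. Pair the $S$ component of (16) with $T$, divide by $\pi_{n+1}$, and sum. Since $\delta\bar n(\rho+d^{-\epsilon})\to0$, we obtain
$$e_n=(1+o(1))\pi_n.$$
Summation by parts gives $\|\sum_{i<n}\xi_{i+1}\|_2=o(\pi_n)$. Summing (16) then gives $\|D_n\|_2\le(C+o(1))\pi_n$, with $C$ independent of $A$. Taking $A>C$ removes $\theta_2$.

Before $\theta_1$ we have $|e_n|\le2u_0\rho$. The growth of $\pi_n$ therefore forces $\theta_1\le C_1\delta^{-1}\log d$, with $C_1$ independent of $N$. By (15), both runs are still within $o(1)$ of $Y_0$ at time $\theta_1$. So one of them has $|u|\ge u_0$.

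**Step 4: Conclusion.** With probability tending to one, at most one of the $N$ runs fails to reach $|u|\ge u_0$ in time. Each has the same failure probability as the original run, up to $o(1)$. That probability is thus at most $1/N+o(1)$, and $N$ is arbitrary. ∎

### C.4 Final proof of Theorem 3

The lower bound follows from Theorem 2 on a short time interval.

For the upper bound, let $n_1$ be the first time with $|u_n|\ge u_0$, where $u_0$ is a small constant. With probability tending to one, $n_1\le C\delta^{-1}\log d$. In case (b), this is Lemma 4. In case (a), it follows from Theorem 2, which also shows that $u_{n_1}$ has the sign of $Q(0)$.

Suppose that $u_{n_1}>0$; the other sign is symmetric. Since $Q$ escapes, $vQ(u)\ge2c(1+u)^{p-1}$ for $u\ge u_0/2$. By (14), there is a constant $r_*\in(0,1)$ such that
$$V_i\ge c(1+u_i)^{p-1}\qquad\text{whenever }u_i\ge u_0/2\text{ and }r_i\le r_*.$$
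The steps before $n_1$ contribute only $O(\rho\log d)$ to (15), so $r_{n_1}=o(1)$.

Put $z_n=\delta\sum_{i<n}V_i=u_n+o(1)$, and let $n_2$ be the first time with $r_n>r_*$. By induction, for $n_1\le n<n_2\wedge\bar n$ we have $u_n\ge u_0/2$ and
$$z_{n+1}-z_n\ge c\delta(1+u_n)^{p-1}\ge c\delta z_n.$$
Before $n_2$ we also have $z_n\le C/\rho$. Hence $n_2\le n_1+C\delta^{-1}\log d<\bar n$. Inserting the first inequality into (15) gives
$$r_*<r_{n_2}\le C\rho z_{n_2}+o(1)=Cm_{n_2}+o(1).$$
So $m_{n_2}$ is at least a positive constant. The norm bound is part of Lemma 3. ∎

## D Theory in Section 4

The proof has three parts. We bound the correlation by cumulants of the likelihood ratio, in the spirit of Schramm and Wein [13], using a dual certificate as in [14]. We then bound the cumulants of rotated matrices. Finally, Lemmas 1 and 2 express the likelihood ratio in terms of such matrices.

### D.1 Reduction to cumulants

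The law of $G_T$ does not depend on $O$. Replace $\nu$ by the marginal law of the label, and $f_y$ by $f_y/\mathbb E f_y(G_T)$. The Hermite coefficients of orders $1,\dots,k-1$ still vanish, and $C_0^{-2}\le f_y\le C_0^2$.

Given $O$, a sample $\omega=(x,y)$ has density $L(\omega)=f_y(G_T)$ with respect to $\mathbb P_0=\mathcal N(0,I)\otimes\nu$. Let $\widetilde L$ be the Hermite projection of $L$ onto degree at most $\Delta$ in $x$. Taking cumulants over $O$, define
$$\kappa_t(\omega_1,\dots,\omega_t)=\kappa\big(T,\widetilde L(\omega_1),\dots,\widetilde L(\omega_t)\big),\qquad\|\kappa_t\|^2=\int\|\kappa_t\|_2^2\,d\mathbb P_0^{\otimes t}.$$

**Lemma 5.** *Every estimator of degree at most $\Delta$ satisfies*
$$\big(\mathbb E\,\tau(\widehat TT)\big)^2\le\mathbb E\|\widehat T\|_2^2\,\sum_{t\le\Delta}(C_0^2n)^t\|\kappa_t\|^2.$$

*Proof.* The Gaussian integral of $\widetilde L$ over $x$ equals $1$, which is not random. So $\kappa_t$ integrates to zero in each $x_i$. For $A\subseteq\{1,\dots,n\}$, write $\kappa_A=\kappa_{|A|}((\omega_i)_{i\in A})$. Set
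$$\mathcal U=\sum_{|A|\le\Delta}\frac{\kappa_A}{\prod_{i\in A}L(\omega_i)}.$$
Given $O$, the term indexed by $A$ has mean zero in each $\omega_i$ with $i\in A$. The terms are therefore orthogonal. Since $L\ge C_0^{-2}$, we get $\mathbb E\|\mathcal U\|_2^2\le\sum_{t\le\Delta}(C_0^2n)^t\|\kappa_t\|^2$. Next,
$$\mathbb E\,\tau(\widehat T\mathcal U)=\sum_{|A|\le\Delta}\int\tau(\widehat T\kappa_A)\;\mathbb E_O\prod_{i\notin A}L(\omega_i)\;d\mathbb P_0^{\otimes n}.$$
The degree bound lets us replace each $L$ by $\widetilde L$. It also lets us add the sets with $|A|>\Delta$. Their terms vanish, because each monomial of $\widehat T$ omits some $x_i$ with $i\in A$. The moment–cumulant recursion reads
$$\sum_A\kappa_A\,\mathbb E_O\prod_{i\notin A}\widetilde L(\omega_i)=\mathbb E_O\Big[T\prod_{i=1}^n\widetilde L(\omega_i)\Big].$$
Hence $\mathbb E\,\tau(\widehat T\mathcal U)=\mathbb E\,\tau(\widehat TT)$, and Cauchy–Schwarz finishes the proof. ∎

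### D.2 Cumulants of rotated matrices

Let $\mathcal M$ be the Hilbert space of complex $d\times d$ matrices with norm $\|\cdot\|_2$. The entrywise joint cumulant of $r$ random matrices is an element of $\mathcal M^{\otimes r}$.

**Lemma 6.** *If $B_i=OB_i^0O^\top$ with $B_i^0$ deterministic, then*
$$\|\kappa(B_1,\dots,B_r)\|_{\mathcal M^{\otimes r}}\le(r-1)!\,(C/d)^{r-1}\prod_i\|B_i^0\|.$$

*Proof.* We use the cumulant recursion of Nourdin and Peccati [15], transferred to $SO(d)$. Let $(A_\alpha)$ be a Frobenius-orthonormal basis of the antisymmetric matrices. Let $\partial_\alpha$ be the derivative along $O\mapsto e^{tA_\alpha}O$. The operator $\mathcal D=-\sum_\alpha\partial_\alpha^2$ has spectral gap at least $(d-2)/4$, by the Ricci curvature bound for $SO(d)$ [18, Section 4.4].

For a smooth tensor-valued function $\Gamma$ of $O$, define
$$\Gamma\star B=\sum_\alpha\partial_\alpha\mathcal D^{-1}(\Gamma-\mathbb E\Gamma)\otimes\partial_\alpha B.$$
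Since $\partial_\alpha B=[A_\alpha,B]$, the map $(w_\alpha)\mapsto\sum_\alpha w_\alpha\partial_\alpha B$ into $\mathcal M$ has norm at most $2\|B\|/\sqrt d$. The spectral gap supplies another factor $C/\sqrt d$. Thus
$$\|\Gamma\star B\|_{L^2}\le(C/d)\,\|B\|\,\|\Gamma\|_{L^2}.\tag{17}$$

Fix one entry of each $B_i$ and of $\Gamma$, and put $X=\sum_{i\ge2}z_iB_i$. Integration by parts gives
$$\mathbb E[\Gamma e^X]=\mathbb E\Gamma\;\mathbb Ee^X+\sum_{i\ge2}z_i\,\mathbb E[(\Gamma\star B_i)e^X].$$
Divide by $\mathbb Ee^X$ and extract the coefficient of $z_2\cdots z_r$. Up to the order of the tensor factors,
$$\kappa(\Gamma,B_2,\dots,B_r)=\sum_{i=2}^r\kappa\big(\Gamma\star B_i,\,(B_l)_{l\ge2,\,l\ne i}\big).$$
Iterating from $\Gamma=B_1$ produces $(r-1)!$ expectations. Each is bounded by applying (17) $r-1$ times. ∎

### D.3 Final proof of Theorem 4

**Step 1: Expansion of the likelihood ratio.** We have
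$$\mathbb E_s\,e^{w^\top x-|w|^2/2}=e^{w^\top(\Sigma_s-I)w/2},\qquad\Sigma_s-I=hsT\Sigma_s.$$
This identity gives the tilted means of all Hermite tensors. By Lemma 1,
$$\widetilde L(\cdot,y)-1=\sum_{1\le b\le\Delta/2}\int_{\mathcal C}M(s)\,I_b\big((sT\Sigma_s)^{\otimes b}\big)\,\mu_{f_y}(ds),\qquad I_b(B)=\frac{h^b}{2^bb!}\langle B,\mathrm{He}_{2b}(x)\rangle_F.$$
The map $I_b:\mathcal M^{\otimes b}\to L^2$ has norm at most $h^bd^{b/2}\sqrt{(2b)!}/(2^bb!)\le2^{b/2}$.

Now write $sT\Sigma_s=\sum_{a=1}^k(\rho s)^aB_a$, where
$$B_a=\rho^{-a}h^{a-1}T^a\quad(a<k),\qquad B_k=\rho^{-k}h^{k-1}T^k\Sigma_s.$$
Each $B_a$ is a rotation of a deterministic matrix. By (1), $\|B_a\|\le C\rho^{a-2}$. Also $\mathbb EB_1=\rho^{-1}\tau(T)I$. Thus, for all $a$ and all $s\in\mathcal C$,
$$\|B_a\|\le C/\rho,\qquad\|\mathbb EB_a\|_2\le C.\tag{18}$$

Expand the tensor power into words $(a_1,\dots,a_b)$, and let $j=\sum_ia_i$. There are two cases.

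- If $j<k$, the matrices do not depend on $s$. The integral gives the coefficient $\rho^j\lambda_j(f_y)$. By Lemma 2, this is $O(\rho^2/t_*)$ uniformly in $y$.
- If $j\ge k$, we keep the integral. Since $j\le k\Delta$, Lemma 1 bounds $\int|\rho s|^j|M(s)|\sup_y|\mu_{f_y}|(ds)$ by $\rho^j(C\Delta^2)^j$.

By (1), in both cases the term $I_b(B_{a_1}\otimes\dots\otimes B_{a_b})$ carries total weight at most
$$w_j=(C\Delta^2)^j\,\frac{\rho^2}{t_*}\,\rho^{(j-k)_+}.\tag{19}$$
These weights do not depend on $O$.

**Step 2: Connected partitions.** Fix $1\le t\le\Delta$ and $t$ words, of lengths $b_1,\dots,b_t$. Consider the joint cumulant of $T=\rho B_1$ with the $t$ corresponding tensor products. It involves $N=1+\sum_ib_i\le\Delta^2$ matrices, arranged in $t+1$ groups.

By the Leonov–Shiryaev formula [17], this cumulant is a sum over the partitions of the $N$ matrices that connect all the groups. Each partition contributes the tensor product of the cumulants of its blocks.

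By (18), a singleton has norm at most $C$. By Lemma 6, a block of size $r\ge2$ has norm at most
$$(r-1)!\,C^r\rho^{-r}d^{-(r-1)}\le(r-1)!\,C^r(d\rho^2)^{-(r-1)}.$$
Connectedness forces $\sum_{\rm blocks}(r-1)\ge t$, and we have $d\rho^2\ge1$. The sum of $\prod_{\rm blocks}(r-1)!$ over all partitions equals $N!$, which is at most $\Delta^{2(N-1)}$. The joint cumulant therefore has norm at most
$$C\rho\,(d\rho^2)^{-t}\prod_{i=1}^t(C\Delta^2)^{b_i}.\tag{20}$$

**Step 3: Summation.** There are at most $2^j$ words with sum $j$, and each has length at most $j$. Multilinearity, the bound on $I_b$, (19) and (20) give
$$\|\kappa_t\|\le C\rho\Big[\frac1{dt_*}\sum_{j\ge1}(C\Delta^4)^j\rho^{(j-k)_+}\Big]^t\le C\rho\Big(\frac{C\Delta^{4k}}{dt_*}\Big)^t.$$
The last step uses $\Delta^4\rho=O(d^{4/25-1/6})\to0$. For $t=0$, we have $\|\kappa_0\|=|\tau(T)|\le C\rho$. The sum in Lemma 5 is thus at most
$$C\rho^2\sum_{t\ge0}\big(Cn\Delta^{8k}/n_*\big)^t.$$
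This is $O(\rho^2)$ if the constant $c$ in the theorem is small enough. ∎

The group entered only through a spectral gap of order $d$ and the bound $\|\mathbb ET\|_2=O(\rho)$. Both hold for $SO(d/2)\times SO(d/2)$ acting on a two-token teacher, for which $\mathbb ET=0$.

### D.4 Proof of Corollary 1

Part 2 follows directly from Theorem 4.

For part 1, replace the label by the bounded function $\psi_k(y)$. The new link has $F_j=\int\psi_k\psi_j\,d\nu$, so it satisfies Assumption 2. Center this label, and apply Theorem 3 with $\epsilon/2$ and the student from the Example. After normalization, we obtain $S$ with $\tau(S^2)=1$, $\|S\|\le C$ and $|m|\ge c$, where $m=\tau(ST)$.

Repeat Step 1 of Appendix B.3 with $R=\mathrm{He}_{k-1}(G_S)G_H$. Up to $O(h)$, the cumulants (8) are those of a Gaussian pair. Its means are $ms$ and $\tau(HT)s$, its first variance is $1$, and its covariance is $\tau(HS)$. Hence, coefficientwise in $s$,
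$$\widehat R(s)=m^{k-1}\tau(HT)\,s^k+(k-1)m^{k-2}\tau(HS)\,s^{k-2}+O(h\|H\|_1).$$
Lemma 2 and centering give $\lambda_k=F_k+O(h)$ and $\lambda_{k-2}=O(h)$. Therefore
$$\big\|\mathbb E[y\,\mathrm{He}_{k-1}(G_S)\,\Xi]-F_km^{k-1}T\big\|=O(h).$$
By (12), the average over $\lceil d^2\log d\rceil$ fresh samples estimates this expectation with $\|\cdot\|_2$-error $o_{\mathbb P}(1)$. Normalizing that average gives $\widehat T$. ∎
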